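# NEAR-OPTIMAL SEARCH ON A STOCHASTIC TREE: THE SHARP ORDER OF THE TRADEOFF BETWEEN COST AND RETURNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothblum and Van der Heyden showed that an index policy minimizes the expected cost of searching a rooted tree whose edges have positive exploration costs and independent outcomes. The expected number of times that this policy leaves a branch and returns to it can be arbitrarily large. We determine, up to a constant factor, how many returns are needed to come close to the optimal cost.

For every $0<\varepsilon\le 1$ we construct an adaptive policy whose expected cost is at most $1+\varepsilon$ times the optimum and which visits each branch, given that it is opened, $O(\varepsilon^{-1/2})$ times in expectation. The bound holds for all branches at once and does not depend on the size, depth, costs or probabilities of the tree. An example of depth two shows that the order $\varepsilon^{-1/2}$ cannot be improved.

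Suppose, in addition, that each visit to a branch incurs a setup cost. If setups make up at most a fraction $\rho$ of the optimal cost when only first visits are charged, we obtain a policy within a factor $1+O(\rho^{2/3})$ of that cost. The exponent $2/3$ is also best possible.

Key words: Stochastic tree, Search theory, Index policies, Switching costs, R&D scheduling

## 0. Prologue

A searcher explores the edges of a rooted tree one at a time, working outward from the root. Each exploration is paid for and shows whether the edge is feasible. The searcher wants a feasible path from the root through a leaf. Rothblum and Van der Heyden [1995] used this model for R&D projects with alternative phases, and proved that it is optimal always to explore an available edge of lowest index. They stressed that the resulting search jumps between parts of the tree, putting options aside and reviving them later. In their example with eight edges, the optimal order enters each of the two main branches twice.

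Reviving an option is rarely free: a team has to be reassembled, or a distance has to be traveled again. We therefore ask how much of this jumping a good search requires.

A simple case suggests the answer. Suppose that each of two laboratories can run a long series of small tests, and that the indices of the two series interleave evenly. The optimal policy changes laboratories after every test. If the tests are grouped into $k$ batches instead, each test moves by about a fraction $1/k$ of the schedule, past tests whose indices differ from its own by about $1/k$ of their range. The relative loss is of order $1/k^2$.

In a deep tree each laboratory consists of smaller ones, and the same question arises at every node. Batching separately at each node risks a loss that grows with the depth. The number of returns may grow with the depth as well, since a small branch is interrupted whenever a branch containing it is. Our result is that both effects can be avoided. Up to constants, the two laboratories are the worst case.

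The exact theory has been extended in several directions, with free movement between branches throughout. Denardo, Rothblum and Van der Heyden [2004] treat linear and exponential utility. Presman and Sonin [2006] and Sethuraman and Tsitsiklis [2007] let an exploration release a random set of new edges. These models are close to the branching bandits of Weiss [1988]. Versions with random prizes are solved by Keller and Oldale [2003], Boodaghians, Fusco, Lazos and Leonardi [2020] and Zhang [2026].

When switching is costly, Banks and Sundaram [1994] showed that no index rule for bandits is optimal in general. The closest work to ours that we know is that of Li and Liu [2021]. They give constant-factor approximations for driving independent Markov chains to their targets under metric switching costs. There, switches take place between chains, and a chain has no sub-branches with switching costs of their own. Guha and Munagala [2009] obtain constant factors for budgeted bandits, and van Ee and Sitters [2018] for a walking searcher in a known network with random targets. Karp, Saks and Wigderson [1986] and Borst, Dadush, Huiberts and Kashaev [2023] bound the total travel needed to imitate best-first search in a tree with no probability model. These results do not give a cost arbitrarily close to the optimum together with a bound on the returns to each branch. To our knowledge, the order of this tradeoff has not been determined before.

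## 1. Introduction: Model Formulation and Statement of Main Result

Let $E$ be the edge set of a finite rooted directed tree. The *branch* $T_e$ consists of the edge $e$ and all of its successors. At the outset the edges leaving the root are *available*. Exploring an available edge $e$ costs $c_e>0$, makes $e$ unavailable, and produces a random *outcome*. The outcome is either *success*, or a set of immediate successors of $e$, which then become available. The outcomes of different edges are independent, their distributions are known, and no edge is certain to produce the empty set. The search ends at the first success, or when no edge is available.

In the *basic model*, which is that of Rothblum and Van der Heyden, edge $e$ is feasible with probability $p_e\in(0,1]$. A feasible leaf produces success, any other feasible edge releases all its immediate successors, and an infeasible edge releases nothing.

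A *policy* selects an available edge, as a function of the history, until the search ends. Let $C^*$ be the least expected cost of a policy. A *visit* to $T_e$ is a maximal run of consecutive explorations of edges of $T_e$. The number of visits to $T_e$ is denoted $N_e$. Thus $N_e\ge1$ exactly when $e$ is explored, and then $N_e-1$ is the number of returns.

Our main result, Theorem 5.3, is that there is an absolute constant $B$ such that for every tree and every $0<\varepsilon\le1$, some deterministic policy satisfies

$$\mathbb E[\text{cost}]\le(1+\varepsilon)C^*\qquad\text{and}\qquad \mathbb E[N_e]\le B\,\varepsilon^{-1/2}\,\mathbb P(e\text{ is explored})\quad\text{for all }e\in E. \tag{1.1}$$

Theorem 7.2 shows that the order $\varepsilon^{-1/2}$ is necessary, even in the basic model and for randomized policies. A given tree has finitely many deterministic policies, so for small $\varepsilon$ our policy is exactly optimal. The optimal search of Rothblum and Van der Heyden is therefore one end of the tradeoff (1.1).

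Section 2 recalls the indices in the form that we need. Section 3 introduces routines, which search a single branch, and gives a depth-first routine that stops early. Section 4 shows how to make a routine go further at a small price, and Section 5 builds the policy. Setup costs are treated in Section 6 and lower bounds in Section 7. Section 8 contains closing remarks, and one technical proof is placed in the Appendix.

## 2. Indices and Masses of Sets of Edges

The material of this section is known in substance. It goes back to the value formula of Whittle [1980] and the prevailing charges of Weber [1992]. See Dumitriu, Tetali and Winkler [2003] for the undiscounted case and Zhang [2026] for trees. We include the short proofs.

A *state* $S$ is either success or a set of available edges. For $y\ge0$ we define $r_e(y)$, $q_e(y)$ and $Q_S(y)$ recursively, starting from the leaves. Put

$$Q_{\text{success}}(y)=1,\qquad Q_S(y)=1-\prod_{e\in S}\,[1-q_e(y)],\qquad r_e(y)=\mathbb E\,Q_{\text{outcome of }e}(y).$$

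The *index* $I_e>0$ and the function $q_e$ are given by

$$\int_0^{I_e}r_e(y)\,dy=c_e,\qquad q_e(y)=\begin{cases}0&\text{if }y<I_e,\\ r_e(y)&\text{if }y\ge I_e.\end{cases}$$

By induction, $r_e$ is a nondecreasing step function that is eventually positive. Hence $I_e$ is well defined and $q_e(I_e)>0$. A leaf of the basic model has index $c_e/p_e$.

The number $Q_S(y)$ is the probability that success can be reached from $S$ through edges of index at most $y$. We call it the *mass* of $S$ at $y$. For a set $S$, it is zero exactly when no edge of $S$ has index at most $y$.

The indices, together with $0$, are called *levels*. The level preceding a positive level $\theta$ is denoted $\theta^-$. Masses are constant on $[\theta^-,\theta)$. They are also constant from the largest level on, and we write $Q_S(\infty)$ for this last value.

During a search, $M(y)$ denotes the mass of the current state. Once an edge $h$ has become available, $M_h(y)$ denotes the mass of the available edges of $T_h$, or $1$ if success has occurred in $T_h$. While $h$ is available, $M_h=q_h$.

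**Lemma 2.1.**

Suppose that $e$ is explored in state $S$, and let $S'$ be the next state. Then

$$\mathbb E\,Q_{S'}(y)-Q_S(y)=\begin{cases}[1-Q_S(y)]\,r_e(y)&\text{if }y<I_e,\\0&\text{if }y\ge I_e.\end{cases} \tag{2.1}$$

Consequently:

a) $M(y)$ is a submartingale, and it is a martingale as long as only edges of index at most $y$ are explored.

b) The integral of (2.1) over $y$ is at most $c_e$. It is at least $(1-a)c_e$ if $M(y)\le a$ for all $y<I_e$.

The same statements hold for $M_h$ and explorations in $T_h$.

**Proof.**

By independence, $1-\mathbb E\,Q_{S'}(y)=[1-Q_{S\setminus\{e\}}(y)][1-r_e(y)]$. The same formula with $q_e$ in place of $r_e$ gives $1-Q_S(y)$. Subtraction yields (2.1), and hence (a). Part (b) follows from the definition of $I_e$. For $M_h$, replace $S$ by $S\cap T_h$. ∥

Define

$$G(y)=M(\infty)-M(y),\qquad V=\int_0^\infty G(y)\,dy,$$

and let $G_0$ and $V_0$ be their initial values. As $M(\infty)$ is a martingale, $G(y)$ is a nonnegative supermartingale.

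**Lemma 2.2.**

$C^*=V_0$, and it is optimal always to explore an available edge of lowest index.

**Proof.**

We have $V=0$ when the search ends. By Lemma 2.1(b), exploring $e$ decreases $V$ by at most $c_e$ in expectation. Equality holds when $e$ has the lowest index, because then $M(y)=0$ for $y<I_e$. Summing over the explorations proves both assertions. ∥

From now on, expectations concerning a part of an algorithm are conditional on the history at the start of that part. A search has at most $|E|$ explorations, so optional stopping always applies.

## 3. Routines on Branches

Fix a *depth-first order* of $E$, that is, an order in which every branch $T_e$ is an interval beginning with $e$.

A *routine* receives an available edge $g$ and a level $\lambda\ge I_g$. It explores $g$ and possibly further edges of $T_g$, all of index at most $\lambda$. Its decisions depend only on the outcomes that it has observed itself. All routines and algorithms below halt as soon as success occurs.

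Let $Z(y)$ be the value of $M_g(y)$ when the routine ends. By Lemma 2.1(a), $\mathbb E Z(\lambda)=q_g(\lambda)$. The routine has *type* $(a,\gamma,N)$ if the following hold for every input $(g,\lambda)$.

(R1) $a\,\mathbb P(Z(y)>0)\le\mathbb E Z(y)$ for $0\le y\le\lambda$.

(R2) Its expected cost is at most $\int_0^\lambda[(1+\gamma)\,\mathbb EZ(y)-q_g(y)]\,dy$.

(R3) Given any history after which it explores an edge $e$, the expected number of its visits to $T_e$ is at most $N$.

Condition (R1) says that any mass left behind is, on average, at least $a$. A routine is *complete* if it always ends with success or with $Z(\lambda)=0$. In that case it succeeds with probability $q_g(\lambda)$, and $\mathbb EZ(y)=q_g(\lambda)$ for all $y\le\lambda$.

Our aim is a complete routine with small $\gamma$ and $N$. We start from a routine with a parameter $0<a<1$. Like depth-first branch and bound, it works under a threshold that can only fall.

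**The Depth-First Routine**

*Step 1: Initialization.* Set $\theta\leftarrow\lambda$.

*Step 2: Exploration.* If $M_g(\theta)\ge a$, lower $\theta$ to the least level at which $M_g$ is at least $a$. If no available edge of $T_g$ has index at most $\theta$, STOP. Otherwise explore the first such edge in depth-first order, and repeat Step 2.

**Lemma 3.1.**

The Depth-First Routine has type $(a,\,a/(1-a),\,1)$.

**Proof.**

The edge $g$ is explored, because $q_g$ vanishes below $I_g$.

Suppose that $y\le\lambda$ and $Z(y)>0$. Then success has occurred or the final threshold is below $y$. In both cases $M_g(y)\ge a$ at some time. The maximal inequality for the submartingale $M_g(y)$ gives (R1).

Whenever an edge $e$ is explored, $M_g(y)<a$ for all $y<I_e$. By Lemma 2.1(b), the expected cost is at most $(1-a)^{-1}\int_0^\lambda[\mathbb EZ(y)-q_g(y)]\,dy$. This implies (R2).

The threshold never rises, and newly available edges come after the edge just explored. So the explorations follow the depth-first order, and no branch is visited twice. ∥

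## 4. The Doubling Algorithm

Let $R$ be a routine of type $(a,\gamma,N)$ with $0<a\le1$ and $\gamma\ge0$, and let $0<\delta\le a/2$. We construct a routine in which $a$ is doubled.

The new routine runs $R$ and then works through the remaining mass in batches of size about $\delta$. In a batch, the available branches are taken one after another up to a common threshold. Choosing such a threshold as a quantile is an idea familiar from Samuel-Cahn [1984], and Li and Liu [2021] use it to limit switching. The point requiring care here is that work on one branch may uncover a large mass, which calls for batches inside that branch.

The algorithm maintains a level $\sigma$. Throughout, $X$ denotes the current value of $M_g(\sigma)$.

**The Doubling Algorithm**

The input is an available edge $g$ and a level $\lambda\ge I_g$.

*Step 1: Initialization.* Run $R$ on $(g,\lambda)$, and set $\sigma\leftarrow\lambda$.

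*Step 2: Selection of a threshold.* Replace $\sigma$ by the largest level not exceeding $\sigma$ at which $M_g$ is less than $2a$.

- If $X=0$, STOP.
- If $0<X<\delta$, set $\theta\leftarrow\sigma$.
- If $X\ge\delta$, let $\theta$ be the least level with $M_g(\theta)\ge\delta$.

Execute the round $(g,\theta)$, and repeat Step 2.

The following three operations call each other.

*Round $(h,\theta)$.* Execute the sweep $(h,\theta^-)$. Unless it is interrupted, execute the sweep $(h,\theta)$.

*Sweep $(h,t)$.* List, in depth-first order, the available edges of $T_h$ of index at most $t$. Execute the treatment $(f,t)$ for each listed edge $f$ in turn. If a treatment interrupts, the sweep ends as soon as that treatment is finished. The sweep and its round are then said to be *interrupted*.

*Treatment $(f,t)$.* Run $R$ on $(f,t)$. The treatment *interrupts* if $M_f(t)>0$ at the end of this run. Then, as long as $M_f(t)\ge\delta$ and $X<4a$, execute the round $(f,\theta)$, where $\theta$ is the least level with $M_f(\theta)\ge\delta$.

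Every round $(h,\theta)$ starts after $h$ has been explored, and at its start

$$\theta\le\sigma,\qquad M_h(\theta^-)<\delta,\qquad M_h(\theta)>0. \tag{4.1}$$

So each round explores an edge, the algorithm terminates, and it is a routine. A treatment $(f,t)$ that does not interrupt consists of the run of $R$ alone and leaves $M_f(t)=0$. Hence an uninterrupted sweep $(h,t)$ leaves $M_h(t)=0$. When success occurs, all sweeps in progress count as interrupted.

The first lemma shows that a batch of small mass is seldom interrupted.

**Lemma 4.1.**

Consider a sweep $(h,\theta)$ or a round $(h,\theta)$. If one of its own treatments $(f,t)$ interrupts, let $U$ be the value of $M_f(t)$ when that treatment is finished. Otherwise let $U=0$. Then

$$a\,\mathbb P(\text{interruption})\le\mathbb EU\le M_h(\theta),$$

where $M_h(\theta)$ is evaluated at the start.

**Proof.**

By (R1), a treatment $(f,t)$ interrupts with probability at most $q_f(t)/a$. Its final value of $M_f(t)$ has mean $q_f(t)$, by Lemma 2.1(a), and is zero unless it interrupts. Summing over the treatments executed gives the first inequality. For the second, $U$ is at most the final value of $M_h(\theta)$, and $M_h(\theta)$ is a martingale during the operation. ∥

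The next lemma shows that the added loss is of second order in $\delta$.

**Lemma 4.2.**

The Doubling Algorithm satisfies (R2) with

$$\gamma'=\frac{\gamma+2\delta^2/a}{1-\delta/a}$$

in place of $\gamma$.

**Proof.**

Let

$$\psi(x)=(1+\gamma')x-(\gamma'+2\delta)\min\{x,\delta\}.$$

This function is convex, with $\psi(0)=0$. Its slope is $1-2\delta\ge0$ below $\delta$, and $1+\gamma'$ above $\delta$. We prove the following two bounds together, by induction on the size of $T_h$. Bars denote values at the end of the operation concerned, and unbarred masses are taken at its start.

$$\mathbb E[\text{cost of a sweep }(h,t)]\le\int_0^t\big[\mathbb E\psi(\bar M_h(y))-\psi(M_h(y))\big]\,dy, \tag{4.2}$$

$$\mathbb E[\text{cost of a treatment }(h,t)]\le\int_0^t\big[\mathbb E\psi(\bar M_h(y))-q_h(y)\big]\,dy. \tag{4.3}$$

Consider first a sweep $(h,t)$. If its list is empty, (4.2) is trivial. Otherwise the listed edges are proper successors of $h$, so (4.3) holds for their treatments. Fix $y<t$ and put $b=M_h(y)$. Define three random variables:

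- $s$ is the sum of $q_f(y)$ over the listed edges that are treated;
- $w$ is the mass at $y$ of the listed edges that are not treated;
- $z$ is the final value of $M_f(y)$ for the interrupting edge $f$, or $0$ if there is none.

All other treated branches end with mass zero at $y$. Therefore

$$\bar M_h(y)=z+(1-z)w,\qquad w\le b\le s+w.$$

Summing (4.3) over the treatments bounds the expected cost of the sweep by $\int_0^t\mathbb E[\psi(z)-s]\,dy$. So (4.2) will follow if

$$\Delta\equiv\mathbb E\big[\psi(z+(1-z)w)-\psi(z)-\psi(b)+s\big]\ge0.$$

In the second sweep of a round we have $b=s=w=0$, and so $\Delta=0$. In the first sweep, (4.1) gives $b\le M_h(t)<\delta$, whence $\psi(b)=(1-2\delta)b$. The slope of $\psi$ is at least $1-2\delta$, and $(1-z)w-b\ge-s-zb$. It follows that

$$\Delta\ge\mathbb E\big[s-(1-2\delta)(s+zb)\big]\ge2\delta\,\mathbb Es-b\,\mathbb Ez.$$

By Lemma 4.1, $\mathbb Ez\le\mathbb EU<\delta$, and the sweep is interrupted with probability at most $\delta/a\le1/2$. Without an interruption $s\ge b$, so $\mathbb Es\ge b/2$. Thus $\Delta\ge0$, and (4.2) is proved.

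For $y\ge t$ the integrand in (4.2) is nonnegative, since $M_h(y)$ is then a martingale and $\psi$ is convex. So (4.2) remains true if the upper limit of integration is increased.

Consider next a treatment $(h,t)$. Let $Z(y)$ be the value of $M_h(y)$ after its run of $R$. By (R1) and the choice of $\gamma'$,

$$\mathbb E\psi(Z(y))\ge\Big[1+\gamma'-(\gamma'+2\delta)\frac\delta a\Big]\,\mathbb EZ(y)=(1+\gamma)\,\mathbb EZ(y)\qquad\text{for }y\le t.$$

By (R2), that run has expected cost at most $\int_0^t[\mathbb E\psi(Z(y))-q_h(y)]\,dy$. The rest of the treatment is a sequence of sweeps $(h,t')$ with $t'\le t$, and whether each takes place is decided by the preceding history. Add their bounds (4.2), all with upper limit $t$. The sum telescopes to (4.3), which completes the induction.

The whole algorithm also consists of a run of $R$ on $(g,\lambda)$ followed by sweeps $(g,t')$ with $t'\le\lambda$. The preceding paragraph therefore applies to it. Since $\psi(x)\le(1+\gamma')x$, we obtain (R2). ∥

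The interruptions and the test $X<4a$ serve to keep the number of visits independent of the depth of the recursion. The proof of the next lemma is given in the Appendix.

**Lemma 4.3.**

The Doubling Algorithm satisfies (R3) with $N+150\,a/\delta$ in place of $N$.

**Lemma 4.4.**

If $2a\le1$, the Doubling Algorithm satisfies (R1) with $2a$ in place of $a$. If $2a>1$, it is complete.

**Proof.**

Let $2a\le1$. It suffices to consider a level $y\le\lambda$. If $Z(y)>0$, then success has occurred or $\sigma$ has been lowered past $y$. In both cases $M_g(y)\ge2a$ at some time, and the maximal inequality gives (R1). If $2a>1$, then $\sigma$ is never lowered, so the algorithm ends only with success or with $M_g(\lambda)=0$. ∥

## 5. Construction of Near-Optimal Policies

Fix a power of two $K\ge256$. We first iterate the Doubling Algorithm, with batch sizes for which both the added losses and the added visits form geometric series.

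**Lemma 5.1.**

There is a complete routine that satisfies (R2) with $\gamma=18K^{-2}$ and (R3) with $N=950K$.

**Proof.**

Start from the Depth-First Routine with $a=K^{-2}$. It satisfies (R2) with $2K^{-2}$ and (R3) with $1$. Apply the construction of Section 4 successively for $a=K^{-2},2K^{-2},\dots,\frac12,1$, each time with $\delta=a^{3/4}/K$. Summing over these values of $a$, and using $(1-2^{-1/4})^{-1}<6.3$ and $(1-2^{-1/2})^{-1}<3.5$, we get

$$\sum\frac\delta a\le\frac{6.3}{\sqrt K}<\frac12,\qquad\sum\frac{2\delta^2}a\le\frac7{K^2},\qquad\sum\frac a\delta\le6.3K.$$

In particular, $\delta\le a/2$ at every step, and $\prod(1-\delta/a)\ge1/2$. The last routine is complete by Lemma 4.4. By Lemma 4.2 it satisfies (R2) with $2(2+7)K^{-2}$. By Lemma 4.3 it satisfies (R3) with $1+945K\le950K$. ∥

For the rest of this section, $\gamma=18K^{-2}$. The error term in (R2) grows with $\lambda$ and can exceed $C^*$. We therefore apply the complete routine only at thresholds that are small relative to the remaining cost.

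**The Search Algorithm**

Until the search ends, set $m\leftarrow M(\infty)$ and execute whichever of the following steps applies.

*Step A: Batch, if $m\ge4K^{-2}$.* Set $\delta\leftarrow\sqrt m/K$, and let $\theta$ be the least level with $M(\theta)\ge\delta$. Make two passes, first with $t=\theta^-$ and then with $t=\theta$. In each pass, list the available edges of index at most $t$ in depth-first order, and run the routine of Lemma 5.1 on $(f,t)$ for each listed $f$.

*Step B: Scan, if $m<4K^{-2}$.* Explore the first available edge in depth-first order, and repeat until $M(\infty)\ge8K^{-2}$ or the search ends.

In a batch we have $\delta\le m/2$, so $\theta$ exists. Every step explores at least one edge.

**Lemma 5.2.**

a) A batch ends with success with probability $M(\theta)$, and otherwise leaves no available edge of index at most $\theta$.

b) The expected cost of a batch is at most $1+\gamma$ times the expected decrease of $V$, plus $(\gamma+\delta)\int_0^\theta M(y)\,dy$.

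c) The expected cost of a scan is at most $1+\gamma$ times the expected decrease of $V$.

d) Given any history, the expected number of batches not yet begun is at most $2K$, and that of scans not yet begun is at most $2$.

In (a) and (b), masses are evaluated at the start of the batch.

**Proof.**

Part (a) follows from the completeness of the routine and the martingale property of $M(\theta)$. In the same way, the first pass succeeds with probability $M(\theta^-)<\delta$.

Each edge listed in the first pass is thus reached with probability at least $1-\delta$. By (R2) and the union bound, the expected cost of that pass is at most

$$(1+\gamma)\,\theta^-M(\theta^-)-(1-\delta)\int_0^{\theta^-}M(y)\,dy.$$

By (R2), a run in the second pass has expected cost at most $(1+\gamma)\theta$ times its probability of success. So the second pass contributes at most $(1+\gamma)\,\theta\,[M(\theta)-M(\theta^-)]$. Since $M$ is constant on $[\theta^-,\theta)$, the sum of the two bounds is at most

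$$\int_0^\theta\big[(1+\gamma)M(\theta)-(1-\delta)M(y)\big]\,dy.$$

By (a) and Lemma 2.1(a), the expected decrease of $V$ is $\int_0^\theta[M(\theta)-M(y)]\,dy$. This proves (b).

Part (c) follows from Lemma 2.1(b), as $(1-8K^{-2})^{-1}\le1+\gamma$.

For (d), set $m=0$ once the search has ended. By (a) and the martingale property of $M(\infty)$, a batch replaces $m$ by a variable $m'$ with mean $m-M(\theta)\le m-\delta$. Hence

$$\mathbb E\sqrt{m'}\le\sqrt{m-\delta}\le\sqrt m-\frac1{2K}.$$

A scan does not increase $\sqrt m$ in expectation. Since $m\le1$, the bound on batches follows. During a scan, the martingale $M(\infty)$ reaches $8K^{-2}$ with probability at most $1/2$. So each scan ends the search with probability at least $1/2$, which gives the bound on scans. ∥

We can now prove the main result.

**Theorem 5.3.**

There is an absolute constant $B$ with the following property. For every tree with positive costs and independent outcomes as in Section 1, and every $0<\varepsilon\le1$, there is a deterministic policy with expected cost at most $(1+\varepsilon)C^*$ and with

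$$\mathbb E[N_e]\le B\,\varepsilon^{-1/2}\,\mathbb P(e\text{ is explored})\qquad\text{for every }e\in E.$$

If the outcome distributions are listed explicitly, the policy can be executed with a number of arithmetic operations polynomial in the size of the data and in $\log(1/\varepsilon)$.

**Proof.**

Use the Search Algorithm, with $K$ the least power of two satisfying $K\ge256\,\varepsilon^{-1/2}$.

We first bound the cost. The expected decreases of $V$ add up to $V_0=C^*$, so it remains to sum the extra terms in Lemma 5.2(b). Say that a batch *charges* $y$ if $y<\theta$ and $M(y)>0$ at its start. At that moment $M(y)<\delta\le m/2$, and so

$$G(y)\ge\frac m2\ge\frac2{K^2},\qquad(\gamma+\delta)M(y)\le\frac{\gamma m}2+\frac m{K^2}\le\frac{20}{K^2}\,G(y). \tag{5.1}$$

Fix $y$. If a batch with $\theta>y$ does not end the search, it leaves $M(y)=0$. A batch that starts with $M(y)=0$ again has $\theta>y$. Hence any two batches that charge $y$ are separated by a scan.

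Let $H$ be the value of $G(y)$ at the start of the first batch that charges $y$, or $0$ if there is none. As $G(y)$ is a nonnegative supermartingale, $\mathbb EH\le G_0(y)$. Every scan starts with $G(y)<4K^{-2}$. So the value of $G(y)$ at the charging batch between that scan and the next, counted as $0$ if there is none, has mean at most $4K^{-2}$. By Lemma 5.2(d), given the history at the first charging batch, the values of $G(y)$ at all later ones have expected sum at most $8K^{-2}$. By (5.1), this is at most $4H$.

The values of $G(y)$ at all batches that charge $y$ thus have expected sum at most $5G_0(y)$. Using (5.1) and integrating over $y$, we find that the expected cost is at most

$$(1+\gamma)C^*+100K^{-2}C^*=(1+118K^{-2})\,C^*\le(1+\varepsilon)C^*.$$

We next count visits. Condition on a history after which $e$ is explored. This happens either in a scan, which visits $T_e$ once, or in a run of the complete routine, which visits it at most $950K$ times in expectation. In the latter case the rest of the current pass does not touch $T_e$.

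In a later pass, the branch of each listed edge is contained in $T_e$ or is disjoint from it, and those of the first kind are consecutive. So each later pass adds at most one visit. A later scan follows the depth-first order, and also adds at most one. The current batch has at most one later pass. By Lemma 5.2(d), the expected number of visits is at most

$$950K+1+4K+2\le1000K.$$

As $K<512\,\varepsilon^{-1/2}$, we may take $B=512000$.

Finally, there are at most $|E|+1$ levels, so the functions $q_e$ can be tabulated from the leaves upward with polynomially many operations. Every mass is then found from a product of tabulated values. The construction has $O(\log K)$ layers of routines. In each layer an edge begins at most one run and at most one treatment, and each round contains a treatment of its own. So polynomially many decisions are made. Comparisons with the numbers $\delta$ can be carried out by taking fourth powers. ∥

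## 6. Extensions

Suppose now that a *setup cost* $d_e\ge0$ is paid at the start of every visit to $T_e$. Setups are nested: a jump into a small branch pays for every branch that it enters. The *total cost* of a search is its exploration cost plus $\sum_ed_eN_e$.

If only first visits were charged, we would have the original problem with costs $c_e+d_e$. Let $\pi_0$ be an index policy for that problem, and let $L$ be its expected cost there. By Lemma 2.2, every policy has expected total cost at least $L$.

**Theorem 6.1.**

Let $0<\rho\le1$, and suppose that

$$\sum_ed_e\,\mathbb P(\pi_0\text{ explores }e)\le\rho L. \tag{6.1}$$

Then some policy has expected total cost at most $[1+(2B+1)\rho^{2/3}]\,L$.

**Proof.**

Apply Theorem 5.3 with $\varepsilon=\rho^{2/3}$ to the exploration costs $c_e+B\varepsilon^{-1/2}d_e$. By the bound on visits, the expected total cost of the resulting policy is at most its expected exploration cost under these modified costs. The latter is at most $1+\varepsilon$ times the corresponding cost of $\pi_0$. So it is at most

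$$(1+\varepsilon)(L+B\varepsilon^{-1/2}\rho L)=(1+\varepsilon)(1+B\varepsilon)L\le[1+(2B+1)\varepsilon]\,L.\quad\|$$

Condition (6.1) holds, for instance, if $d_e\le\rho\,(c_e+d_e)$ for every edge.

The argument also covers a searcher who must walk along the tree to the endpoint of each edge to be explored. If $d_e$ is the length of $e$, the distance walked lies between $\sum d_eN_e$ and $2\sum d_eN_e$. Theorem 6.1 then holds with $2B$ in place of $B$.

## 7. An Example

We now make the two laboratories of the Prologue precise. The example belongs to the basic model.

Let $n\ge4$. Two edges, called *stems*, leave the root. Each costs $1$ and is certain to be feasible. There are $n$ leaves, numbered $1,\dots,n$. The odd leaves follow the first stem and the even leaves follow the second. Leaf $i$ costs $i$ and is feasible with probability $p=1/(2n)$. All leaves fail with probability $(1-p)^n\ge1/2$, and hence

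$$n^2/4\le C^*\le n^2.$$

A deterministic policy determines the order $\tau(1),\dots,\tau(n)$ in which it tries the leaves as long as they fail. Let $r$ be the number of maximal runs of equal parity in this order.

**Lemma 7.1.**

The expected cost of the policy is at least $C^*+n^2/(96r^2)-3$. Its expected number of visits to the branches of the two stems is at least $r/2$ in total.

**Proof.**

When all leaves fail there are at least $r$ such visits. This proves the second assertion.

The expected cost of the leaves is $F(\tau)=\sum_j(1-p)^{j-1}\tau(j)$. Put $D(\tau)=\sum_j[\tau(j)-j]^2$. Suppose that positions $j$ and $j+1$ hold leaves $u>v$. Interchanging them decreases $D$ by $2(u-v)$, and decreases $F$ by

$$p(1-p)^{j-1}(u-v)\ge\frac{u-v}{4n}.$$

Sorting $\tau$ by such interchanges shows that $F(\tau)-F(\mathrm{id})\ge D(\tau)/(8n)$.

Sorting within each run does not increase $D$. After this is done, the numbers $\tau(j)-j$ in a run of length $\ell$ are distinct integers, because successive leaves differ by at least $2$. Their squares therefore sum to at least $(\ell^3-\ell)/12$. By convexity, $D(\tau)\ge(n^3/r^2-n)/12$. Since $C^*\le F(\mathrm{id})+2$, the first assertion follows. ∥

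**Theorem 7.2.**

a) Let $0<\varepsilon\le1$ and $n^2\ge3/\varepsilon$. In the example, every policy with expected cost at most $(1+\varepsilon)C^*$, randomized or not, has $\mathbb E[N_e]\ge\varepsilon^{-1/2}/56$ for one of the stems $e$.

b) Let $0<\rho\le2^{-12}$, and let $n$ be sufficiently large in terms of $\rho$. Give each stem the setup cost $d=\rho n^2/8$, and give the leaves none. Then (6.1) holds, and every policy has expected total cost at least $(1+\rho^{2/3}/64)L$.

**Proof.**

A randomized policy is a mixture of deterministic ones, so $r$ becomes a random variable. In (a), Lemma 7.1 and $C^*\le n^2$ give

$$\mathbb E[r^{-2}]\le96\,(\varepsilon+3/n^2)\le192\,\varepsilon.$$

By Jensen's inequality, $\mathbb Er\ge\varepsilon^{-1/2}/14$. One of the stems has $\mathbb E[N_e]\ge\mathbb Er/4$, which proves (a).

In (b) we have $n^2/4\le L\le C^*+2d\le2n^2$. Thus $2d\le\rho L$, which implies (6.1). By Lemma 7.1, the expected total cost of a deterministic policy exceeds $L$ by at least

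$$n^2\Big[\frac1{96r^2}+\frac{\rho r}{16}-\frac\rho4\Big]-3.$$

Apply the inequality of the arithmetic and geometric means to $1/(96r^2)$, $\rho r/32$ and $\rho r/32$. It shows that the first two terms in the bracket sum to at least $\rho^{2/3}/16$. Also $\rho/4\le\rho^{2/3}/64$, and $3\le n^2\rho^{2/3}/64$ for large $n$. So the excess is at least $n^2\rho^{2/3}/32\ge\rho^{2/3}L/64$. Averaging extends this to randomized policies. ∥

## 8. Conclusions and Discussion

Theorems 5.3 and 7.2 measure the value of being able to revive options. If each opened branch may be visited $k$ times on average, the worst relative loss over all trees is of order $1/k^2$ as $k$ grows. Nesting options within options affects only the constant. In the R&D setting, options should indeed be kept open, as Rothblum and Van der Heyden argued. But the expected number of times that any one of them must be reopened depends only on the accuracy sought.

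The bound on visits has to be one in expectation. In the tree of Section 7, let leaf $i$ cost $\eta^{1-i}$ and fail with probability $\eta$. Then $C^*\le n+2$, while any order of the leaves other than $1,\dots,n$ costs at least $1/\eta$. Letting $\eta$ tend to zero shows that no fixed limit on visits, imposed on every realization, is compatible with a bounded cost ratio.

Several questions remain. Our constant $B$ is large, and we have not tried to reduce it. Our policy adapts its thresholds to the observed outcomes, and we do not know whether a fixed list of edges can achieve (1.1). Finally, Theorem 7.2(b) concerns the gap between the optimal total cost and the bound $L$. It leaves open how closely the optimal total cost itself can be approximated in polynomial time.

## Appendix

**Proof of Lemma 4.3.**

Condition on a history after which $e$ is explored. This exploration lies in a run of $R$, which visits $T_e$ at most $N$ times in expectation. Let $h_0=g$, and let $h_1,\dots,h_\ell$ be the edges whose treatments are in progress, from the outermost to the innermost. Thus $e\in T_{h_i}$ for all $i$, and the current run of $R$ began at $h_\ell$. Call a sweep or a round *later* if it begins after the exploration of $e$ and its first argument is one of $h_0,\dots,h_\ell$.

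A sweep that is now in progress can go on only to branches disjoint from $T_e$. So every exploration in $T_e$ after the current run of $R$ takes place during a later sweep. In a later sweep, the branch of each listed edge is contained in $T_e$ or is disjoint from it, and those of the first kind are consecutive. Each later sweep therefore adds at most one visit.

For $1\le i<\ell$, the treatment of $h_i$ has gone beyond its run of $R$, so it interrupts. Of the rounds now in progress, only the innermost can therefore still begin a second sweep. If $J$ is the number of later rounds, it follows that

$$\mathbb E[\text{number of visits to }T_e]\le N+1+2\,\mathbb EJ. \tag{A.1}$$

The later rounds are disjoint in time, and nothing is explored between two consecutive ones. Indeed, when the treatment containing a later round is finished, the sweep and the round that called this treatment end at once.

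Let $X_j$ be the value of $X$ at the start of the $j$-th later round, or $0$ if there is no such round. Then $X_j<4a$. Condition on the history at the start of this round, and let the round be $(h,\theta)$. Let $\bar X$ be the value of $X$ at its end. During the round, $\sigma$ is fixed and only edges of index at most $\sigma$ are explored. Hence $\mathbb E\bar X=X_j$.

Let $\Omega$ be the event that the round ends with success or with $\bar X\ge4a$, and put $\omega=\mathbb E[\bar X\,1_\Omega]$. We always have $X_{j+1}\le\bar X$. On $\Omega$ we have $X_{j+1}\le\bar X/2$. This is clear in the case of success. In the other case all enclosing treatments end, and Step 2 lowers $X$ below $2a$. Consequently,

$$\mathbb EX_{j+1}\le X_j-\omega/2. \tag{A.2}$$

To bound $\omega$ from below, let $P$ be the probability that the round is interrupted, and let $U$ be as in Lemma 4.1. We always have $U\le\bar X$. Outside $\Omega$, an interrupting treatment $(f,t)$ can finish only with $M_f(t)<\delta$. By Lemma 4.1,

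$$aP\le\mathbb EU\le\omega+\delta P\le\omega+aP/2,$$

and so $aP\le2\omega$.

The final value of $M_h(\theta)$ is at most $\bar X$, and it is zero unless the round is interrupted. Outside $\Omega$ it is less than $4a$. Its mean equals its initial value, which therefore satisfies

$$M_h(\theta)\le\omega+4aP\le9\omega. \tag{A.3}$$

Call the round *full* if $M_h(\theta)\ge\delta$ at its start. By (A.2) and (A.3), the sequence $X_j$ is a nonnegative supermartingale that decreases by at least $\delta/18$ in expectation at each full round. As $X_1<4a$, the expected number of full later rounds is at most $72a/\delta$.

A round that is not full is started by Step 2, with $\theta=\sigma$ and $X<\delta$. By Lemma 4.1, it is uninterrupted with probability at least $1/2$. In that case it leaves $X=0$, and the algorithm stops. So the expected number of such later rounds is at most $2$.

We conclude that $\mathbb EJ\le2+72a/\delta$. By (A.1) and $a/\delta\ge2$, the expected number of visits is at most $N+5+144a/\delta\le N+150a/\delta$. ∥

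## References

Banks, J. S. and R. K. Sundaram [1994], "Switching costs and the Gittins index," *Econometrica* 62, 687–694.

Boodaghians, S., F. Fusco, P. Lazos and S. Leonardi [2020], "Pandora's box problem with order constraints," *Proceedings of the 21st ACM Conference on Economics and Computation*.

Borst, S., D. Dadush, S. Huiberts and D. Kashaev [2023], "A nearly optimal randomized algorithm for explorable heap selection," *Proceedings of IPCO 2023*.

Denardo, E. V., U. G. Rothblum and L. Van der Heyden [2004], "Index policies for stochastic search in a forest with an application to R&D project management," *Mathematics of Operations Research* 29, 162–181.

Dumitriu, I., P. Tetali and P. Winkler [2003], "On playing golf with two balls," *SIAM Journal on Discrete Mathematics* 16, 604–615.

van Ee, M. and R. Sitters [2018], "Approximation and complexity of multi-target graph search and the Canadian traveler problem," *Theoretical Computer Science*.

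Guha, S. and K. Munagala [2009], "Multi-armed bandits with metric switching costs," *Proceedings of ICALP 2009*.

Karp, R. M., M. Saks and A. Wigderson [1986], "On a search problem related to branch-and-bound procedures," *Proceedings of FOCS 1986*.

Keller, G. and A. Oldale [2003], "Branching bandits: a sequential search process with correlated pay-offs," *Journal of Economic Theory* 113, 302–315.

Li, J. and D. Liu [2021], "Multi-token Markov game with switching costs," arXiv:2107.05822.

Presman, E. and I. Sonin [2006], "A Gittins type index theorem for randomly evolving graphs," in *From Stochastic Calculus to Mathematical Finance*, Springer.

Rothblum, U. G. and L. Van der Heyden [1995], "Optimal search on a stochastic tree with an application to multi-phased R&D scheduling," INSEAD Working Paper 96/05/TM.

Samuel-Cahn, E. [1984], "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Annals of Probability* 12, 1213–1216.

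Sethuraman, J. and J. N. Tsitsiklis [2007], "Stochastic search in a forest revisited," *Mathematics of Operations Research* 32, 589–593.

Weber, R. [1992], "On the Gittins index for multiarmed bandits," *Annals of Applied Probability* 2, 1024–1033.

Weiss, G. [1988], "Branching bandit processes," *Probability in the Engineering and Informational Sciences* 2, 269–278.

Whittle, P. [1980], "Multi-armed bandits and the Gittins index," *Journal of the Royal Statistical Society, Series B* 42, 143–149.

Zhang, Y. [2026], "Nested search," arXiv:2602.03720.
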